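# Finite difference errors in the Newton-GMRES algorithm for sparse nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When GMRES uses finite differences for the products by the Jacobian, the errors of $K$ iterations form a matrix whose norm is classically bounded by $\sqrt K$ times the bound for one error. We ask what becomes of this factor when each equation is nonlinear in at most $s$ unknowns and each unknown enters nonlinearly in at most $c$ equations. We assume exact arithmetic, a constant difference step, and a Jacobian that is Lipschitz on a cube around the iterate. The factor is then at most $\min(\sqrt K,\sqrt{sc})$, and this order is attained when $c\le s$. For fixed $s\ge2$ and arbitrary $c$, its exact worst-case order is $\min(\sqrt c,(\log 2K)^{1/3})$. For bounded $s$ and $c$, we deduce descent directions and local convergence under a condition on the step that involves neither $K$ nor the dimension.

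**Key-words:** descent direction, finite differences, GMRES, Newton, sparsity.

## 1 Introduction

Discretising a nonlinear partial differential equation usually gives a large system
$$F(u)=0,\qquad F:\mathbb R^n\to\mathbb R^n,\tag{1}$$
in which every equation couples only a few unknowns. We assume that $F$ is continuously differentiable, with Jacobian $J$. Unmarked norms are Euclidean or spectral. A standard solver for (1) combines Newton's method with GMRES [SS86].

**Algorithm (Newton-GMRES)**

> choose $u$
> REPEAT
> &emsp;compute by GMRES an approximate solution $\delta$ of $J(u)\delta=-F(u)$
> &emsp;replace $u$ by $u+\alpha\delta$
> UNTIL $F(u)$ is small

A linesearch for $\alpha$ requires $\delta$ to be a descent direction for $\|F\|^2$, that is $F(u)^TJ(u)\delta<0$. Matrix-free codes replace each product $J(u)p$ by
$$D(p)=\frac{F(u+\sigma p)-F(u)}{\sigma}.$$

Brown [Bro87] showed that this amounts to running exact GMRES on a perturbed matrix $J+E$. Brown and Saad [BS90] studied descent directions. Choquet and Erhel [CE93] extended both analyses to restarting and preconditioning. After $K$ unpreconditioned iterations with a $\gamma$-Lipschitz Jacobian, their Corollary 4.1 gives
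$$\|E\|\le\sqrt K\,\frac{\gamma\sigma}{2}.\tag{2}$$
The step allowed by this analysis therefore shrinks as the Krylov subspace grows. Equality in (2) requires the errors along $K$ orthogonal directions to be parallel and of maximal size. Sparse Jacobians motivate [CE93], but sparsity plays no part in (2). Can the errors of a sparse system line up in this way?

We have not found this question in the literature. The theory of inexact Krylov methods [SS03, ES04] treats the errors as arbitrary vectors of given norm, and for such errors $\sqrt K$ cannot be improved. Turner and Walker [TW92] reduce the effect of the errors by using higher-order differences at restarts. Güttel and Nyman [GN26a, GN26b] recently obtained tolerances independent of $K$ for flexible GMRES. Their errors lie in the preconditioner, so that the computed residual remains exact, and they assume an accurate approximate inverse or a condition on the field of values. Sparsity has long been used to reduce the number of differences needed to assemble $J$ [CPR74], which is another matter.

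In this paper, we study the best factor $\Gamma$ that can replace $\sqrt K$ in (2) when the nonlinear part of the Jacobian has at most $s$ entries per row and $c$ per column. Section 2 gives the assumptions and the main theorem, which implies
$$\Gamma\asymp\min(\sqrt K,\sqrt{sc})\quad\text{for }c\le s,\qquad\quad\Gamma\asymp\min\big(\sqrt c,(\log 2K)^{1/3}\big)\quad\text{for fixed }s\ge2 .$$
The upper bounds are proved in section 3 and the lower bounds in section 4. In section 5, we show that a step of order $1/(\gamma\|J^{-1}\|\Gamma)$ gives descent directions and local convergence for any non-singular $J$. In both regimes above, this order is the best possible for descent.

## 2 Inexact GMRES and sparsity

We fix $u$ and write $F=F(u)\neq0$ and $J=J(u)$. The following is one cycle of the algorithm of [CE93], with a non-singular right preconditioner $B$, a tolerance $0<\eta<1$ and a constant step $\sigma>0$. Arithmetic is exact.

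**Algorithm (inexact-GMRES)**

> (s1). given $\delta_0$, set $\tilde r_0=-F-D(\delta_0)$, $v_1=\tilde r_0/\|\tilde r_0\|$, $k=0$
> (s2). REPEAT
> &emsp;$k=k+1$
> &emsp;take $p_k=B^{-1}v_k$, or an approximation of it
> &emsp;orthonormalise $D(p_k)$ against $v_1,\dots,v_k$ to get $v_{k+1}$
> &emsp;$\tilde\rho_k=\min_y\|\tilde r_0-\sum_{l\le k}y_lD(p_l)\|$
> UNTIL $\tilde\rho_k\le\eta\|F\|$
> (s3). $K=k$, $P=(p_1,\dots,p_K)$, $\delta=\delta_0+Py$ with $y$ the minimiser

Let $\epsilon_k=D(p_k)-Jp_k$ and $\Sigma=(\epsilon_1,\dots,\epsilon_K)$. If $B$ is applied exactly, then $\|P\|\le\|B^{-1}\|$, and the perturbation $E=\Sigma\,(v_1,\dots,v_K)^T$ has the same norm as $\Sigma$.

**Definition 2.1** *A map $N$ has an $(s,c)$-pattern if each component $N_i$ depends only on the unknowns in a set $S_i$ with $|S_i|\le s$, and each unknown belongs to at most $c$ of these sets. We allow $c=\infty$. We call $F$ $(s,c)$-sparse if it is the sum of such a map and an arbitrary affine map.*

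For example, $Au+g(u)$ with $g$ acting componentwise is $(1,1)$-sparse for every matrix $A$. A nonlinear five-point scheme is $(5,5)$-sparse.

Let $\mathcal R(s,c)$ be the set of $C^1$ maps $R:\mathbb R^n\to\mathbb R^m$, for any $n$ and $m$, that have an $(s,c)$-pattern, satisfy $R(0)=0$ and $R'(0)=0$, and have $R'$ 1-Lipschitz on $Q=[-1,1]^n$. We write $R[P]=(R(p_1),\dots,R(p_K))$ and define
$$\Gamma(K,s,c)=\sup\big\{\,2\|R[P]\|\ :\ R\in\mathcal R(s,c),\ P\in\mathbb R^{n\times K},\ \|P\|\le1\,\big\}.$$

**Proposition 2.1** *If $F$ is $(s,c)$-sparse and its Jacobian is $\gamma$-Lipschitz on the cube $\|x-u\|_\infty\le\sigma\|P\|$, then*
$$\|\Sigma\|\le\Gamma(K,s,c)\,\frac{\gamma\sigma}{2}\,\|P\|^2.\tag{3}$$

**Proof.** Let $a=\sigma\|P\|$ and $R(x)=(F(u+ax)-F-aJx)/(\gamma a^2)$. The affine part of $F$ cancels, so $R\in\mathcal R(s,c)$. Moreover $\Sigma=\gamma\sigma\|P\|^2R[P/\|P\|]$. □

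We now state the main result.

**Theorem 2.1** *There are an absolute constant $C$ and constants $C_s$, depending only on $s$, such that*

*(i) $\Gamma(K,s,c)\le\min(\sqrt K,\sqrt{sc})$;*

*(ii) $\Gamma(K,s,c)\le C_s(\log_22K)^{1/3}$, even for $c=\infty$;*

*(iii) $\Gamma(K,s,c)\ge\frac1{12}\min(\sqrt K,\sqrt{sc})$ if $c\le s$;*

*(iv) $\Gamma(K,s,c)\ge\frac1C\min\big(\sqrt c,(\log_22K)^{1/3}\big)$ if $s\ge2$.*

*The lower bounds hold for examples in which $P$ has orthonormal columns and $R'$ is 1-Lipschitz on the whole space.*

Rows and columns thus play different roles. A single dense row, $R(x)=\|x\|^2/2$, gives the full factor $\sqrt K$. For fixed $s$, any number of dense columns costs only the cube root of a logarithm.

## 3 Upper bounds

In this section we fix $R\in\mathcal R(s,c)$, a matrix $P=(p_{jk})$ with $\|P\|\le1$, and a unit vector $w$. With $\phi=w^TR$, we have to bound
$$\|w^TR[P]\|^2=\sum_k\phi(p_k)^2.$$
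We denote by $x_S$ the vector $x$ with its entries outside $S$ set to zero, and we put
$$\mu_j=\Big(\sum_{i:\,j\in S_i}w_i^2\Big)^{1/2},\qquad M(x)=\sum_j\mu_jx_j^2.$$

### 3.1 Sparse rows and columns

**Lemma 3.1** *We have $\sum_j\mu_j^2\le s$ and $\sum_kM(p_k)^2\le s$. For $x,x'\in Q$ and $|t|\le1$,*
$$|\partial_j\phi(x)-\partial_j\phi(x')|\le\mu_j\|x-x'\|,\qquad\|\nabla\phi(te_j)\|\le\mu_j|t|.\tag{4}$$

**Proof.** Each $w_i^2$ occurs at most $s$ times in $\sum_j\mu_j^2$. The rows and columns of $P$ have norm at most 1, so the Cauchy-Schwarz inequality gives
$$\sum_kM(p_k)^2\le\sum_k\sum_j\mu_j^2p_{jk}^2\le s.$$
Let $w^{(j)}$ keep the entries $w_i$ with $j\in S_i$, so that $\|w^{(j)}\|=\mu_j$. Then $\partial_j\phi(x)=(w^{(j)})^TR'(x)e_j$, which gives the first part of (4). If $j\notin S_i$, row $i$ of $R'(te_j)$ equals row $i$ of $R'(0)=0$. Hence $\nabla\phi(te_j)=R'(te_j)^Tw^{(j)}$, which gives the second part. □

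The bound on $\sum_kM(p_k)^2$ says that orthonormal vectors cannot all concentrate on the same unknowns. It is an elementary form of the principle behind Lieb's inequalities for orthonormal functions [Lie83].

**Proof of Theorem 2.1 (i).** Taylor's formula gives $\|R(x)\|\le\|x\|^2/2$ on $Q$, hence the bound $\sqrt K$. It also gives $|R_i(x)|=|R_i(x_{S_i})|\le\|x_{S_i}\|^2/2$. Therefore
$$2|\phi(x)|\le\sum_jx_j^2\sum_{i:\,j\in S_i}|w_i|\le\sqrt c\,M(x),$$
and Lemma 3.1 concludes. □

**Remark 3.1** (i) This proof uses the Lipschitz condition only on the unit ball.

(ii) If $R$ is quadratic, as for the incompressible Navier-Stokes equations, the factor is at most $\sqrt s$ for every $c$. Indeed $\phi(x)=x^TWx/2$ with $W$ symmetric, and (4) gives $\|We_j\|\le\mu_j$. Thus $4\sum_k\phi(p_k)^2\le\|WP\|_F^2\le s$. The map $\|x\|^2/2$ on $\mathbb R^s$ attains this bound.

### 3.2 Sparse rows only

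We now drop the condition on the columns, and we may assume $s\ge2$. By Lemma 3.1, terms of size $M(x)$ are harmless. We first show that, up to such terms, only the interactions between two unknowns matter.

We use the anchored decomposition (see [KSWW10]),
$$\phi=\sum_S\phi_S,\qquad\phi_S(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\phi(x_T).$$
The term $\phi_S$ depends only on $x_S$, and it vanishes when $x_j=0$ for some $j\in S$. It is identically zero if $S$ is empty or lies in no $S_i$. Let $\phi_d=\sum_{|S|=d}\phi_S$.

Let the random set $T$ contain each index independently with probability $t$. Then
$$\pi_x(t):=\mathbb E\,\phi(x_T)=\sum_{d=1}^st^d\phi_d(x).$$
Each coefficient of a polynomial of degree at most $s$ is a fixed linear combination of its values at $0,1/s,\dots,1$. Let $\Lambda\ge1$, depending only on $s$, bound the sum of the moduli of the weights in each combination. Then $\phi_d$ is a combination of functions $x\mapsto\phi(x_T)$ with total absolute weight at most $\Lambda$. Each of these functions satisfies (4), so **$\phi_d/\Lambda$ satisfies (4)**.

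The next lemma rests on a dilation argument of the kind used for Marchaud's inequality.

**Lemma 3.2** *If $\|x\|\le1$, then $|\phi(x)-\phi_2(x)|\le4s\Lambda M(x)$.*

**Proof.** We have $|\phi_1(x)|\le\sum_j|\phi(x_je_j)|\le M(x)/2$. It remains to show that $|\phi_d(x)|\le4\Lambda M(x)$ for $d\ge3$.

Let $z\in Q$. We replace the independent entries of $z_T$ by their means, one at a time. By (4) and Taylor's formula, the $j$-th replacement changes the expectation of $\phi$ by at most $\frac12\mu_jt(1-t)z_j^2$. Thus
$$|\pi_z(t)-\phi(tz)|\le M(z)/8.$$
If $2z\in Q$, it follows that the polynomial $\pi_z(t)-\pi_{2z}(t/2)$ is bounded by $M(z)$ on $[0,1]$. Its coefficient of degree $d$ gives
$$|\phi_d(z)-2^{-d}\phi_d(2z)|\le\Lambda M(z).\tag{5}$$

We now double $x$ repeatedly, deleting the entries that would leave $Q$. For $i\ge0$, let
$$I_i=\{j:\ 2^{-i-1}<|x_j|\le2^{-i}\},\qquad z^{(i)}=2^i\,x_{I_i\cup I_{i+1}\cup\cdots}\in Q.$$
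Then $z^{(0)}=x$, and $z^{(i)}=0$ for large $i$.

The vector $z^{(i+1)}/2$ is $z^{(i)}$ with the entries in $I_i$ deleted. On the segment between these two vectors, $|\partial_j\phi_d|\le\Lambda\mu_j2^i$ by (4). The deleted entries satisfy $|z^{(i)}_j|\le2(z^{(i)}_j)^2$. Hence
$$|\phi_d(z^{(i)})-\phi_d(z^{(i+1)}/2)|\le2\Lambda\,8^iM(x_{I_i}).$$
Together with (5), this gives
$$|\phi_d(z^{(i)})-2^{-d}\phi_d(z^{(i+1)})|\le2\Lambda\,8^iM(x_{I_i})+\Lambda\,4^iM(x).$$
We multiply by $2^{-di}\le8^{-i}$ and sum over $i$ to get $|\phi_d(x)|\le4\Lambda M(x)$. □

Let $\psi=\phi_2/\Lambda$, and let
$$g_j(t)=\nabla\psi(te_j)/t\qquad(0<|t|\le1).$$
By (4), $\|g_j(t)\|\le\mu_j$. If $\psi$ were quadratic, $g_j(t)$ would be the $j$-th column of its Hessian. The next lemma shows that these vectors can still serve as a Hessian, provided that $t$ is of roughly the right scale. Sums containing $g_j$ run over the nonzero entries only.

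**Lemma 3.3** *Let $x\in Q$ and let $L\ge1$ be an integer. If $2^{-L}|x_j|<t_j\le|x_j|$ whenever $x_j\ne0$, then*
$$\Big|2\psi(x)-\sum_jx_j\,g_j(t_j)^Tx\Big|\le(4L+1)M(x).$$

**Proof.** For $b\in Q$ and $|t|\le1$, let
$$h_j(t;b)=\sum_{l\ne j}\psi(te_j+b_le_l).$$
Up to a term independent of $t$, this is the value of $\psi$ at $b$ with its $j$-th entry replaced by $t$. Hence $h_j'(\cdot\,;b)$ is $\mu_j$-Lipschitz. Since $\psi$ vanishes on the axes, $h_j(0;b)=0$, and so
$$t\mapsto\frac{h_j(t;b)}t=\int_0^1h_j'(\tau t;b)\,d\tau\quad\text{is }\frac{\mu_j}2\text{-Lipschitz.}\tag{6}$$

Let $a,b\in Q$ and let $I$ be a set of indices. Exchanging the sums, and using $\partial_j\psi(a_je_j)=0$, we get
$$\sum_{j\in I}h_j(a_j;b)=\sum_lh_l(b_l;a_I),\qquad h_l'(0;a_I)=\sum_{j\in I}\partial_l\psi(a_je_j).$$
Taylor's formula for each $h_l(\cdot\,;a_I)$ at 0 now gives
$$\Big|\sum_{j\in I}\big(h_j(a_j;b)-a_j\,g_j(a_j)^Tb\big)\Big|\le M(b)/2.$$
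We apply this to the set of positive terms and to the set of negative terms, and obtain
$$\sum_j|a_j|\,\Big|\frac{h_j(a_j;b)}{a_j}-g_j(a_j)^Tb\Big|\le M(b).\tag{7}$$
Since $\sum_jh_j(x_j;x)=2\psi(x)$, the case $a=b=x$ gives
$$\Big|2\psi(x)-\sum_jx_j\,g_j(x_j)^Tx\Big|\le M(x).\tag{8}$$

Next suppose that $0<|b_j|/2\le|a_j|\le|b_j|$ for $j\in I$. We pass from $g_j(b_j)^Tb$ to $g_j(a_j)^Tb$ through $h_j(b_j;b)/b_j$ and $h_j(a_j;b)/a_j$. The three differences are bounded by (7), (6) and (7), so
$$\sum_{j\in I}|b_j|\,\big|(g_j(b_j)-g_j(a_j))^Tb\big|\le M(b)+M(b)+2M(b).\tag{9}$$

Define $i_j\in\{0,\dots,L-1\}$ by $2^{-i_j-1}|x_j|<t_j\le2^{-i_j}|x_j|$. We join $x_j$ to $t_j$ by the chain
$$x_j,\ x_j/2,\ \dots,\ 2^{-i_j}x_j,\ t_j.$$
For $i=0,\dots,L-1$, we apply (9) with $b=2^{-i}x$, with $I=\{j:i_j\ge i\}$, and with $a_j$ the successor of $b_j$ in the chain. Multiplying by $4^i$ shows that each of these $L$ steps changes the sum in (8) by at most $4M(x)$. □

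**Proof of Theorem 2.1 (ii).** We first discard the very small entries of $P$. Let $\theta_j\le1$ be the norm of row $j$, so that $\sum_j\theta_j^2\le K$. Let $\bar P$ be $P$ with the entries $|p_{jk}|<\theta_j/K$ set to zero. Then $\|p_k-\bar p_k\|^2\le1/K$, hence $\|P-\bar P\|_F\le1$ and $\|\bar P\|\le2$. As $\phi$ is 1-Lipschitz on the unit ball,
$$\sum_k(\phi(p_k)-\phi(\bar p_k))^2\le1.$$

Fix an integer $L\ge1$. Let $\mathcal T_j$ be the set of numbers $2^{Li}\theta_j/K$, $i=0,1,\dots$, that lie in $(0,\theta_j]$. It has at most $1+(\log_2K)/L$ elements. For $\bar p_{jk}\ne0$, let $t_{jk}$ be the largest element of $\mathcal T_j$ not exceeding $|\bar p_{jk}|$. Lemmas 3.2 and 3.3 give
$$|\phi(\bar p_k)|\le\Lambda(4s+3L)M(p_k)+\frac\Lambda2|A_k|,\qquad A_k=\sum_j\bar p_{jk}\,g_j(t_{jk})^T\bar p_k.$$
By the Cauchy-Schwarz inequality in $j$,
$$\sum_kA_k^2\le\sum_j\sum_{t\in\mathcal T_j}\|\bar P^Tg_j(t)\|^2\le4s\Big(1+\frac{\log_2K}L\Big).$$
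With Lemma 3.1, we conclude that
$$\|w^TR[P]\|\le1+\Lambda\sqrt s\,\Big(4s+3L+\sqrt{1+(\log_2K)/L}\Big).$$
The choice $L=\lceil(\log_22K)^{1/3}\rceil$ proves the result. □

## 4 Lower bounds

An *example of type $(K,s,c)$* is a pair $(R,P)$, where $R\in\mathcal R(s,c)$, the derivative $R'$ is 1-Lipschitz everywhere, and $P$ has $K$ orthonormal columns. Its *value* is $2\|R[P]\|$.

The function $x^2/2$ gives type $(1,1,1)$ and value 1. We can increase $K$ without changing the value, by adding unknowns on which $R$ does not depend.

**Lemma 4.1** *Let $t\ge1$ be an integer. An example of type $(K,s,c)$ and value $g$ yields one of type $(tK,ts,c)$ and value $\sqrt t\,g$.*

**Proof.** Take the map $(z_1,\dots,z_t)\mapsto\sum_aR(z_a)$ and the matrix $I_t\otimes P$. The derivative is 1-Lipschitz, because the squared norm of a block row is at most the sum of the squared norms of its blocks. The new matrix of values is $(R[P],\dots,R[P])$. □

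### 4.1 An example on the affine plane

**Proposition 4.1** *For each power of two $q\ge2$, there is an example of type $(q^2,q,q)$ and value $q/6$.*

**Proof.** Let $\mathbb F$ be the field with $q$ elements and $\chi:\mathbb F\to\{\pm1\}$ a nontrivial additive character. The matrix $H=(\chi(ab)/\sqrt q)_{a,b\in\mathbb F}$ is orthogonal.

We index the unknowns by the points of $\mathbb F^2$, and the equations by the $q^2$ lines $\lambda=\{(t,\alpha t+\alpha'):t\in\mathbb F\}$. Each point lies on $q$ of these lines, and two points lie on at most one. Let $x_\lambda\in\mathbb R^q$ list the entries of $x$ on $\lambda$, indexed by $t$. We define
$$N_\lambda(x)=G(Hx_\lambda),\qquad G(z)=\|z\|_4^2=\Big(\sum_az_a^4\Big)^{1/2}.$$

The function $G$ is convex and $C^1$, with $\nabla G(0)=0$. For $z\ne0$, with powers taken entrywise,
$$0\preceq\nabla^2G(z)=\frac{6\operatorname{diag}(z^2)}{G(z)}-\frac{4z^3(z^3)^T}{G(z)^3}\preceq\frac{6\operatorname{diag}(z^2)}{G(z)}.$$
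The last matrix has Frobenius norm 6 and trace at most $6\sqrt q$. The entries of $H$ have modulus $q^{-1/2}$. Hence $H^T\nabla^2G\,H$ has Frobenius norm at most 6 and diagonal entries in $[0,6/\sqrt q]$.

We separate the diagonal from the rest. For unit vectors $v,v'$ and $x_\lambda\ne0$,
$$|N_\lambda''(x)(v,v')|\le6\Big(\sum_{j\ne l\in\lambda}v_j^2\,v_l'^{\,2}\Big)^{1/2}+\frac6{\sqrt q}\|v_\lambda\|.$$
By the two incidence properties, each term on the right has Euclidean norm at most 6 as a vector indexed by $\lambda$. So $\|N''(x)(v,v')\|\le12$ outside a finite union of proper subspaces. As $N'$ is continuous, it is 12-Lipschitz everywhere.

For the columns of $P$ we take the $q^2$ orthonormal vectors $(t,t')\mapsto\chi(at+bt')/q$, with $a,b\in\mathbb F$. The restriction of such a vector to a line is $\pm q^{-1/2}$ times a row of $H$. Thus every entry of $N[P]$ equals $1/q$, and $\|N[P]\|=q$. We take $R=N/12$. □

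**Proof of Theorem 2.1 (iii).** Let $q\ge1$ be the largest power of two not exceeding $\min(c,\sqrt K)$. Let $t=\lfloor\min(K/q^2,s/q)\rfloor$, which is at least 1 since $c\le s$. Lemma 4.1 and Proposition 4.1 (or $x^2/2$ if $q=1$) give an example of type $(K,s,c)$ with value at least $\sqrt t\,q/6$.

If $c\le\sqrt K$, then $sq>sc/2$. Otherwise $s>\sqrt K$ and $sq>K/2$. In both cases $tq^2\ge\frac12\min(K,sq)\ge\frac14\min(K,sc)$. □

### 4.2 An example with two unknowns per equation

The function $xy\log(x^2+y^2)$ has bounded pure second derivatives, while its mixed derivative drifts without bound as the scale changes. This phenomenon is classical, see [LM64]. We use it to build a map that acts as a different quadratic map at each of many scales.

**Proposition 4.2** *There is an absolute constant $C_1$ such that, for each power of two $\ell\ge1$, there is an example of type $(\ell^22^{\ell^3},2,\ell^2)$ with value at least $\ell/C_1$.*

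**Proof.** Let $\nu=\ell^2$ and $m=2^{\nu\ell}$. Let $h_1,\dots,h_\nu\in\{\pm1\}^\nu$ be the rows of a Hadamard matrix. Fix a smooth function $\zeta$ supported in $(-\frac12,\frac12)$, with $|\zeta|\le\zeta(0)=1$. For $1\le j,l\le\nu$, we put
$$\kappa_{jl}(t)=\sum_{a=1}^\nu h_a(j)h_a(l)\,\zeta(t-a),\qquad f_{jl}(x,y)=xy\;\kappa_{jl}\Big(-\frac{\log_2\big(\nu(x^2+y^2)\big)}{\ell}\Big).$$
The function $f_{jl}$ vanishes near the origin, so it is smooth. Each derivative falling on $\kappa_{jl}$ brings a factor $1/\ell$. By homogeneity, the Hessian of $f_{jl}$ therefore differs from $\kappa_{jl}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ by a matrix of norm at most $C_0/\ell$, where $C_0$ depends only on $\zeta$.

The unknowns are $x_{bj}$ and $y_{bj}$, for $b\le m$ and $j\le\nu$. The components of the map are
$$N_{bjl}=f_{jl}(x_{bj},y_{bl}).$$
This is a $(2,\nu)$-pattern in which different equations use different pairs of unknowns. If equation $i$ uses $S_i=\{\alpha,\alpha'\}$, then for unit vectors $v,v'$,
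$$|N_i''(v,v')|\le|v_\alpha v'_{\alpha'}+v_{\alpha'}v'_\alpha|+\frac{C_0}\ell\|v_{S_i}\|.$$
As vectors indexed by $i$, the two terms have norms at most $\sqrt2$ and $C_0\sqrt\nu/\ell=C_0$. So $N'$ is $C_1$-Lipschitz with $C_1=\sqrt2+C_0$.

For $a=1,\dots,\nu$, let $\mathcal B_a$ be an orthonormal basis of $\mathbb R^m$ whose nonzero entries all have modulus $2^{-a\ell/2}$. A block diagonal matrix of normalised Hadamard blocks of order $2^{a\ell}$ provides one. For $z\in\mathcal B_a$, we define a column $p_{a,z}$ of $P$ by
$$x_{bj}=y_{bj}=z_b\,h_a(j)/\sqrt{2\nu}.$$
These $\nu m$ columns are orthonormal.

If $z_b\ne0$, the argument of $\kappa_{jl}$ at $p_{a,z}$ equals $a$, and the signs cancel. Hence in all cases
$$N_{bjl}(p_{a,z})=z_b^2/(2\nu).$$
The sum of the columns of $N[P]$ thus has all its $m\nu^2$ entries equal to $1/2$, and
$$\|N[P]\|\ge\frac{\nu\sqrt m/2}{\sqrt{\nu m}}=\frac\ell2.$$
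We take $R=N/C_1$. □

**Proof of Theorem 2.1 (iv).** Let $g=\min(\sqrt c,(\log_22K)^{1/3})$. If $g\le2$, the example of value 1 suffices. Otherwise we choose a power of two $\ell$ with $g/4<\ell\le g/2$. Then $\ell^2\le c$ and
$$\log_2(2\ell^22^{\ell^3})\le2\ell^3\le\log_22K,$$
so Proposition 4.2 gives an example of type $(K,s,c)$ with value at least $g/(4C_1)$. □

**Remark 4.1** By Lemma 4.1 with $t=\lfloor s/2\rfloor$, the supremum of $\Gamma(K,s,c)$ over $K$ is of order $\sqrt{sc}$ for all $s\ge2$ and all finite $c$, with absolute constants.

## 5 Descent directions and Newton convergence

In this section $B$ is applied exactly. We write $r=-F-J\delta$ and $r_0=-F-J\delta_0$ for the true residuals.

**Proposition 5.1** *Let $F$ be $(s,c)$-sparse and $J$ non-singular. Assume that the Jacobian is $\gamma$-Lipschitz on the cube $\|x-u\|_\infty\le\sigma\max(\|B^{-1}\|,\|\delta_0\|)$, and that*
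$$\omega=\Gamma(K,s,c)\,\frac{\gamma\sigma}2\,\|B^{-1}\|^2\|BJ^{-1}\|<1.$$
*Then*
$$(1-\omega)\|r\|\le\eta\|F\|+\omega\|r_0\|+\frac{\gamma\sigma}2\|\delta_0\|^2.\tag{10}$$
*In particular, if $\delta_0=0$ and $\eta+2\omega<1$, then $\delta$ is a descent direction.*

**Proof.** The matrix $BP$ has orthonormal columns. For every $y$, (3) therefore gives
$$\|\Sigma y\|\le\|\Sigma\|\,\|BPy\|\le\omega\|JPy\|.\tag{11}$$
Let $\epsilon_0=D(\delta_0)-J\delta_0$, whose norm is at most $\gamma\sigma\|\delta_0\|^2/2$. For the computed $y$, we have $JPy=r_0-r$ and
$$r=\big(\tilde r_0-(JP+\Sigma)y\big)+\epsilon_0+\Sigma y.$$
The first term has norm $\tilde\rho_K\le\eta\|F\|$, and (10) follows.

If $\delta_0=0$ and $\eta+2\omega<1$, then (10) gives $\|r\|<\|F\|$. As in [CE93, Proposition 3.1], we conclude that $F^TJ\delta=-\|F\|^2-F^Tr<0$. □

For $B=I$ and $\delta_0=0$, descent is thus guaranteed, whatever the number of iterations, as soon as
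$$\sigma<\frac{1-\eta}{\gamma\,\|J^{-1}\|\sqrt{sc}}.$$

We now show that the examples of section 4 do arise in the algorithm, and that they make it fail.

**Proposition 5.2** *Suppose that there is an example of type $(K,s,c)$ and value $g>0$. Let $\gamma\sigma=2/(\eta g)$. Then there is an $(s,c)$-sparse $F$, with a globally $\gamma$-Lipschitz Jacobian, such that at $u=0$*
$$\|J\|,\ \|J^{-1}\|\le1+1/\eta,$$
*and inexact-GMRES with $B=I$ and $\delta_0=0$ stops within $K+1$ iterations with $F^TJ\delta=0$.*

**Proof.** Let $R:\mathbb R^n\to\mathbb R^m$ and $P$ form the example. Adding an unknown if needed, we choose a unit vector $p_{K+1}$ orthogonal to the columns of $P$. Let $Z=\gamma\sigma R[P]$, so that $\|Z\|=1/\eta$. Let $w$ be a unit vector such that $a=Z^Tw$ has norm $1/\eta$.

In $\mathbb R^n\times\mathbb R^m$, put $v_1=(0,w)$ and $v_{k+1}=(p_k,0)$ for $k\le K+1$. Let $U$ permute $v_1,\dots,v_{K+2}$ cyclically and fix their orthogonal complement. We define
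$$Y(x,z)=\big(0,(I-ww^T)ZP^Tx\big),\qquad J=U-Y,$$
$$F(x,z)=-v_1+J\,(x,z)+\big(0,\gamma\sigma^2R(x/\sigma)\big).$$
This map is $(s,c)$-sparse, and its Jacobian is $\gamma$-Lipschitz. Since $UY=Y$ and $Y^2=0$, we have $J=U(I-Y)$ and $J^{-1}=(I+Y)U^T$. This gives the norm bounds.

The finite differences are
$$D(v_1)=v_2,\qquad D(v_{k+1})=v_{k+2}+a_kv_1\quad(1\le k\le K).$$
So the $v_k$ are the Arnoldi vectors, and
$$\tilde\rho_{K+1}^2=\min_y\Big\{\Big(1-\sum_ka_ky_{k+1}\Big)^2+\|y\|^2\Big\}=\frac1{1+\|a\|^2}<\eta^2.$$
The algorithm therefore stops within $K+1$ iterations. But $v_1^TJv_k=0$ for all $k\le K+1$, so $F^TJ\delta=0$. □

For fixed $\eta$ and $B=I$, the largest value of $\gamma\sigma\|J^{-1}\|$ that guarantees descent is thus of order $1/\Gamma$ in both regimes of Theorem 2.1.

**Remark 5.1** The affine part above may be dense. For the example of Proposition 4.1 this can be avoided. Identify $\mathbb F^2$ with the field of $q^2$ elements. Multiplication by a primitive element defines a permutation matrix $J$, which permutes cyclically the normalised nontrivial characters $v_1,\dots,v_{q^2-1}$. Number the lines by the points in any way, and let
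$$F(x)=-v_1+Jx+\tfrac{\gamma}{12}\operatorname{diag}(qv_1)N(x).$$
The whole Jacobian then has at most $q+1$ entries per row and column, and $D(v_k)=v_{k+1}+\frac{\gamma\sigma}{12}v_1$. For $K\le q^2-2$, we get $\tilde\rho_K=(1+K\gamma^2\sigma^2/144)^{-1/2}$, while $F^TJ\delta=0$.

We end with the local convergence of Newton's method, for a fixed step $\sigma$ and $\alpha=1$.

**Theorem 5.1** *Let $F$ be $(s,c)$-sparse, with $F(u_*)=0$ and $J_*=J(u_*)$ non-singular. Assume that the Jacobian is $\gamma$-Lipschitz on the cube $\|x-u_*\|_\infty\le2\sigma\|B^{-1}\|$, and that*
$$\eta+2\omega_*<1,\qquad\text{where }\ \omega_*=\Gamma(n,s,c)\,\frac{\gamma\sigma}2\,\|B^{-1}\|^2\|BJ_*^{-1}\|.$$
*Let $(\eta+\omega_*)/(1-\omega_*)<\theta<1$. For $u_0$ close enough to $u_*$, the Newton iterates computed by unrestarted inexact-GMRES from $\delta_0=0$ are well defined, and*
$$\|J_*(u_{i+1}-u_*)\|\le\theta\,\|J_*(u_i-u_*)\|.$$
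*The same estimate holds with restarting, provided that at each Newton step the last cycle starts with $\|r_0\|\le\|F\|$ and meets the stopping test.*

**Proof.** Let $e=u-u_*$ be small. By continuity, (11) holds at every iteration with $\omega\le\omega_*+o(1)<1$. Hence the vectors $D(p_k)$ are linearly independent. For some $k\le n$, they all lie in the span of $v_1,\dots,v_k$, and then $\tilde\rho_k=0$. So unrestarted GMRES stops.

In both cases of the theorem, $\|r_0\|\le\|F\|$, and so $\|\delta_0\|\le2\|J^{-1}\|\|F\|$. Then (10) gives
$$\|r\|\le\Big(\frac{\eta+\omega_*}{1-\omega_*}+o(1)\Big)\|F\|.$$
We conclude as in [DES82]. We have $J(e+\delta)=-r+O(\|e\|^2)$, $\|F\|=(1+o(1))\|J_*e\|$ and $J_*J^{-1}\to I$. Hence $\|J_*(e+\delta)\|\le\theta\|J_*e\|$ for small $e$, and induction finishes the proof. □

## 6 Conclusion

The factor $\sqrt K$ in the analysis of finite difference GMRES requires equations that are nonlinear in many unknowns. With at most $s$ nonlinear entries per row and $c$ per column, it can be replaced by $\sqrt{sc}$. Long GMRES cycles then need no smaller difference step than a fixed threshold, whatever the spectrum of the non-singular Jacobian. If only the rows are sparse, with $s\ge2$ fixed, the worst factor is unbounded and grows exactly like $(\log K)^{1/3}$.

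These results concern truncation errors only. Rounding errors in the evaluation of $F$ do not have the structure used here. We have not tried to optimise $C_s$, so the order of $\Gamma$ for a given $K$ remains open when $s$ is large and $c$ is much larger than $s$. We also do not know whether the cube can be replaced by a ball in Theorem 2.1 (ii).
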